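# Slow Consensus as the Price of Few Long-Range Links in Distributed Strong Connectivity Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed protocols that make a directed network strongly connected try to add few edges and to use little long-range communication. We ask how fast consensus can be on the network that they produce, assuming that an agent can contact only agents whose identifiers it has been given. We construct oriented trees on $n$ agents that need $\gamma$ new edges and have a minimum augmentation of diameter $O(\log n)$. On these trees, every protocol that uses at most $\gamma+L$ long-range links leaves diameter $\Omega((L+1)n^{1/(L+1)})$, for $L$ up to a constant multiple of $\log n$. For every $L$, doubly stochastic averaging then needs $\Omega(n/(L+1))$ steps. Protocols tailored to the trees attain the first bound up to a constant factor and, for $L\le (n-3)/4$, the second up to a polylogarithmic factor. In particular, a minimum augmentation of these trees has linear diameter if it is built by joining targets to sources that reach them, as in the protocol of Ramos, Poças and Pequito. For any weakly connected digraph whose topology is known, we also compute in polynomial time a minimum augmentation of diameter $O(d(D^\ast+\log\gamma))$. Here $D^\ast$ is the best diameter of a minimum augmentation and $d$ is the largest finite distance in the input.

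## I. Introduction

A multi-agent network is made strongly connected so that it can run consensus and distributed optimization. The speed of these algorithms depends on which edges are added. No algorithm computes an average or a maximum at every agent in fewer steps than the diameter, and averaging iterations are also slowed by narrow cuts.

Eswaran and Tarjan [1] determined the minimum number of edges needed and gave a centralized algorithm. Atman and Gusrialdi [2] gave a distributed protocol that need not reach the minimum. In [3], they reach it by first adding a larger set of edges and then letting a leader compute a minimum one. Ramos, Poças and Pequito [4] avoid this detour. Their protocol repeatedly joins a target component to a source component that reaches it, so that no added edge has to be withdrawn. These works count edges and running time, and do not optimize the speed of the resulting network.

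Short diameters have been studied in other settings. A cycle plus a random matching has logarithmic diameter [5], and there are centralized approximation algorithms for reducing the diameter of an undirected graph [6]. Resource discovery [7] and overlay construction [8], [9] share our rule that identifiers must be learned before they are used. In those problems, the final network is not required to be a minimum augmentation. We know of no earlier bound on the diameter or averaging time that this rule forces on an augmentation.

Our main contribution is a family of trees on which the incremental approach of [4] loses an exponential factor. Its minimum augmentations have linear diameter there, although logarithmic diameter is possible with the same number of edges. On this family we also determine what $L$ further long-range links can buy. The best diameter is of order $n$, $\sqrt n$, $\sqrt[3]{n},\dots$ for $L=0,1,2,\dots$, and $O(\log n)$ further links make it logarithmic. The best averaging time is $n/(L+1)$ up to polylogarithmic factors, so fast averaging needs almost linearly many further links. The lower bounds hold in every execution of every protocol. The matching protocols are specific to the family. Finally, we show how an agent that knows the whole topology can approximate the best diameter on any input.

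## II. Problem statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a weakly connected digraph on $n$ agents that is not strongly connected. An edge $(x,y)$ carries messages from $x$ to $y$ only. We say that $x$ *reaches* $y$ if there is a directed path from $x$ to $y$, possibly of length zero.

A strongly connected component is a *source* if no edge enters it, and a *target* if no edge leaves it. Let $\alpha$ and $\beta$ be the numbers of sources and targets. An *augmentation* is a set $F$ of new edges such that $\mathcal G+F$ is strongly connected.

**Lemma 1** ([1]). *A minimum augmentation has $\gamma=\max\{\alpha,\beta\}$ edges.*

We use the model of [4], and make explicit that identifiers (IDs) cannot be guessed.

**Assumption 1.** *Agents have distinct IDs and work in synchronous steps. Initially, each agent holds its own ID and those of its in- and out-neighbors.*

**Assumption 2.** *An agent obtains a further ID only by receiving it in a message. It can send a message, or add an edge, only to an agent whose ID it holds.*

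Time, message size and randomness are unrestricted. The lower bounds hold even if every agent is told the shape of the network and its own position in it.

A *long-range link*, or simply a *link*, is a pair $(x,y)\notin\mathcal E$ such that $x$ sends a message to $y$ or adds the edge $(x,y)$. An execution has *overhead $L$* if it uses at most $\gamma+L$ links, including those in its output.

We measure a network by its diameter and by its *averaging time*. The latter is the least $k$ for which there are nonnegative doubly stochastic matrices $W(1),\dots,W(k)$ with two properties:

- For $x\ne y$, the entry $W_{yx}(i)$ is zero unless $(x,y)$ is an edge.
- For every $z\in[0,1]^{\mathcal V}$, each entry of $W(k)\cdots W(1)z$ is within $1/10$ of the mean of $z$.

Neither measure decreases when edges are deleted. The problem that we study is the following.

> *Given $\mathcal G$ and $L$, how small can the diameter and the averaging time of $\mathcal G+F$ be, if the augmentation $F$ is produced with overhead $L$?*

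## III. Limits of Augmentation with Few Long-Range Links

We first reduce executions to sequences of links (Lemma 2) and define the hard networks. Propositions 1–3 describe all such sequences on these networks and lead to the lower bounds of Theorem 1. Proposition 4 gives the construction behind the matching bounds of Theorems 2 and 3. Theorem 4 treats arbitrary digraphs. Logarithms are in base 2.

For links $e_1,e_2,\dots$, write $\mathcal H_\tau=\mathcal G+\{e_1,\dots,e_\tau\}$. The sequence is *admissible* if every $e_\tau=(x,y)$ satisfies one of these conditions:

- **(a)** $y$ reaches $x$ in $\mathcal H_{\tau-1}$;
- **(b)** $y$ is an out-neighbor, in $\mathcal G$, of an agent that reaches $x$ in $\mathcal H_{\tau-1}$.

In case (a), we say that the link *closes a cycle*.

**Lemma 2.** *The links of any execution, listed in order of first use, form an admissible sequence.*

*Proof.* We show by induction on time that, whenever $x$ holds the ID of $y$, (a) or (b) holds for the links used so far. This is true initially. If $x$ receives the ID from $x'$, then $(x',x)$ is an edge or a used link. So every agent that reaches $x'$ also reaches $x$, and the property passes from $x'$ to $x$. Simultaneous links can be listed in any order. ∎

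For $m\ge2$, the network $\mathcal G_m$ has the edges
$$
(c_j,u_{j-1}),\ (c_j,u_j)\quad(1\le j\le m),\qquad (s_k,t_k),\ (s_k,u_0)\quad(0\le k\le m).
$$
We call $h=u_0$ the *hub* and each set $\{s_k,t_k\}$ a *pair*.

```
  t_0    t_1   ...   t_m
   ↑      ↑           ↑
  s_0    s_1   ...   s_m
     ↘    ↓        ↙
       h = u_0 ← c_1 → u_1 ← c_2 → u_2 ← ... ← c_m → u_m
```

This is an oriented tree with $n=4m+3$ agents. Its sources are the agents $c_j$ and $s_k$, its targets are the agents $u_j$ and $t_k$, and $\gamma=\beta=2m+2$.

### A. Lower bounds

The idea is as follows. To reach all the pairs quickly, the network must branch, and only the agents $c_j$ provide useful branching. However, a protocol learns the IDs along the path only by spending links on it. At any time, at most $L+1$ links remain to be added out of the explored region.

Fix an admissible sequence of at most $\gamma+L$ links that makes $\mathcal G_m$ strongly connected. Let $\mathcal H$ be $\mathcal G_m$ together with all these links, and put $b=L+1$.

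Let $R_\tau$ be the set of agents that $h$ reaches in $\mathcal H_\tau$. The link $e_\tau$ is *late* if its tail is in $R_{\tau-1}$, and *early* otherwise. Edges of $\mathcal G_m$ and early links are together called *local edges*.

A target $u_j$ is *fresh* if it is not the tail of an early link. Let $v_0=h,v_1,\dots,v_p$ be the fresh targets, in order along the path. Deleting them cuts the path into *segments*. The segment $C_i$ lies between $v_{i-1}$ and $v_i$, and $C_{p+1}$ is the possibly empty part after $v_p$. Define the *cells*
$$
X_0=\{h\},\qquad X_i=C_i\cup\{v_i\}\ \ (1\le i\le p),\qquad X_{p+1}=C_{p+1}\ \text{ if it is nonempty}.
$$
The cells and the pairs partition the agents, and we call them *groups*. The first late link with its head in a group *opens* that group. The cell $X_0$ is open from the start and has no opening link.

**Proposition 1.** *The following hold.*

1. *No local edge leaves a fresh target. A local edge between two groups goes from a pair to $h$, or from $C_{i+1}$ to $v_i$ for some $i$.*
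2. *Every group is eventually opened, and the cells are opened in the order $X_1,X_2,\dots$. The tail of a late link lies in a group that is already open.*
3. *The late links consist of at most one "designated" link per group, whose tail is the $v_i$ or $t_k$ of that group, and at most $L$ "surplus" links.*

*Proof.* (1) The first sentence follows from the definition of a fresh target. Call the segments and the pairs *pieces*. The boundary of a segment consists of its adjacent fresh targets, and the boundary of a pair is $\{h\}$. No edge of $\mathcal G_m$ enters a piece, and the edges leaving a piece end in its boundary.

We show by induction that an early link $e_\tau=(x,y)$ also goes from a piece to that piece or its boundary. The agent $x$ is not fresh, so it lies in a piece $Y$. Since $x\notin R_{\tau-1}$, no agent that reaches $x$ in $\mathcal H_{\tau-1}$ is in $R_{\tau-1}$. Hence the paths to $x$ in $\mathcal H_{\tau-1}$ use only local edges. By induction none of these enters $Y$, so every agent that reaches $x$ lies in $Y$. Conditions (a) and (b) now place $y$ in $Y$ or its boundary.

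(2) Suppose that the cells open after $\tau$ links are $X_0,\dots,X_i$, and let $U$ be the union of the open groups. By (1), no local edge leaves $U$. All late links so far have their heads in $U$. Hence $R_\tau\subseteq U$.

Suppose that $Y=X_{i+2}\cup X_{i+3}\cup\cdots$ is nonempty and that $e_{\tau+1}=(x,y)$ is late. In $\mathcal H_\tau$, a path can leave $Y$ only by a local edge to $v_{i+1}$. That agent is fresh and outside $R_\tau$, so it differs from $x$ and has no outgoing edge in $\mathcal H_\tau$. Thus no agent of $Y$ reaches $x$. No edge of $\mathcal G_m$ enters $Y$ either, so (a) and (b) give $y\notin Y$.

The cells therefore open in order, and $R_\tau\subseteq U$ holds at all times. Since $h$ finally reaches every agent, every group is opened.

(3) Every target is the tail of some link. Designate one link for each target, choosing an early one when possible. At most $L$ links are left over. A designated link can be late only if its tail is some $v_i$ or $t_k$, and a group contains at most one such agent. ∎

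**Proposition 2.** *Let $Z$ be the union of $X_0$ and the first $j$ groups to be opened. At most $b$ edges of $\mathcal H$ leave $Z$.*

*Proof.* No local edge leaves $Z$, by Proposition 1(1) and (2). At most $j+1+L$ late links have their tails in $Z$, by Proposition 1(3). The $j$ opening links have both ends in $Z$. ∎

To bound the diameter, we use a binomial count of the kind familiar from checkpointing [10].

**Lemma 3.** *Consider a rooted tree of height at most $D$, with arcs directed away from the root. Suppose that its vertices are ordered with parents before children, and that at most $b$ arcs leave each prefix of the order. Then it has at most $\binom{D+b}{b}$ vertices.*

*Proof.* We use induction on $D$, the case $D=0$ being clear. The root has at most $b$ children. Number their subtrees $T_1,T_2,\dots$ in decreasing order of their last vertices.

Consider a prefix that contains part, but not all, of $T_j$. It misses a vertex of each of $T_1,\dots,T_{j-1}$. So $j-1$ of the arcs leaving it end in those subtrees, and at most $b-j+1$ lie in $T_j$. By induction, the tree has at most
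$$
1+\sum_{i=1}^{b}\binom{D-1+i}{i}=\binom{D+b}{b}
$$
vertices. ∎

**Proposition 3.** *If $h$ reaches every agent within $D$ steps in $\mathcal H$, then $m+1\le(8L+6)\binom{D+b}{b}$.*

*Proof.* **Threads.** Call a late link *regular* if it is designated and opens a group, and *irregular* otherwise. Each group has at most one regular link in and one out, and these links lead to groups opened later. They therefore arrange the groups in disjoint chains, which we call *threads*. A thread begins at $X_0$ or at a group opened by a surplus link. So there are at most $b$ threads.

If there are $N$ groups besides $X_0$, then there are at most $N+1+L$ late links, of which $N$ open a group. Hence at most $L+1$ late links open nothing, and at most $2L+1$ are irregular.

**A smaller digraph.** Let $\Gamma$ have the fresh targets and the pairs as its vertices. Each vertex lies on the thread of its group. A late link with its head in a pair *points to* that pair. A late link with its head in $X_i$ points to those of $v_i$ and $v_{i-1}$ that exist. For each regular link, draw arcs from the vertex containing its tail to the vertices that it points to. Declare $h$, and every vertex that an irregular link points to, to be a *root*. There are at most $4L+3$ roots.

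Take a shortest path in $\mathcal H$ from $h$ to some $s_k$, and keep the part after its last irregular link, if it has one. By Proposition 1(1), local edges lead from $X_i$ only to $X_i\cup\{v_{i-1}\}$. From a pair, they lead only to that pair or to $h$, which the path does not revisit. So each regular link on this part starts at $h$ or at a vertex to which the preceding late link points. The last late link of the path points to the pair of $s_k$. Hence every pair is within distance $D$ of a root in $\Gamma$.

**An order.** Cut each thread just before each of its fresh targets. This splits its vertices into *legs*. The *end* of a leg is the index of the next cell on its thread, or $\infty$ if there is none. No two legs have the same finite end. By Proposition 1(2), the leg that begins with $v_i$ has end greater than $i$.

Order the legs by their ends, breaking ties arbitrarily, and order each leg along its thread. This orders the vertices of $\Gamma$ consistently with every thread.

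An arc either joins consecutive vertices of a leg, or goes from the last vertex of the leg with end $i$ to $v_i$ or $v_{i-1}$. Thus it goes forward, unless it returns to the first vertex of its own leg. Add to the roots the first vertex of every leg that contains a root. There are now at most $8L+6$ roots. A leg without a root can be entered only at its first vertex. We can therefore delete the returning arcs without increasing any distance from the set of roots.

**Counting.** For each remaining arc, the predecessor of its head along the head's thread, if it has one, comes no later than the arc's tail. For an arc inside a leg, or from the leg with end $i$ to $v_i$, that predecessor is the tail itself. For an arc from the leg with end $i$ to $v_{i-1}$, it lies in the leg with end $i-1$.

Consequently, the head of an arc leaving a prefix is the first vertex of its thread outside that prefix. There are at most $b$ such heads.

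Take a shortest-path forest from the roots, truncated at height $D$. It contains all $m+1$ pairs, and its arcs have distinct heads. Lemma 3 applies to each of its at most $8L+6$ trees. ∎

**Theorem 1.** *Under Assumptions 1 and 2, consider any execution with overhead $L$ that makes $\mathcal G_m$ strongly connected. Even if all its links are kept, the resulting network has*

1. *diameter $\Omega\big((L+1)\,m^{1/(L+1)}\big)$, provided that $L+1\le\frac12\log m$;*
2. *averaging time at least $(m+1)/(7(L+1))$, for every $L\ge 0$.*

*Proof.* By Lemma 2, the preceding propositions apply.

(1) Let $D$ be the diameter. Proposition 3 gives
$$
m\le 8b\binom{D+b}{b}\le 8b\left(\frac{e(D+b)}{b}\right)^{b}.
$$
Since $(8b)^{1/b}\le8$, it follows that $D\ge b(m^{1/b}/22-1)$. This suffices when $m^{1/b}\ge44$. Otherwise $b\,m^{1/b}\le22\log m$. In that case, $m\le8b\,2^{D+b}$ gives $D\ge\frac12\log m-\log(4\log m)=\Omega(\log m)$.

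(2) Choose $Z$ as in Proposition 2, containing exactly $\lfloor(m+1)/2\rfloor$ pairs. Both $Z$ and its complement have at least $m+1$ agents. Start from the indicator vector of $Z$, whose mean exceeds $1/4$.

All values stay in $[0,1]$, because rows sum to one. Because columns sum to one, the total value outside $Z$ grows by at most $b$ per step. It must reach $(m+1)(\frac14-\frac1{10})>(m+1)/7$. ∎

### B. Matching protocols

For a permutation $\pi$ of $\{0,\dots,m\}$, define
$$
F_\pi=\{(u_{\pi(j)},s_j):0\le j\le m\}\cup\{(t_j,c_j):1\le j\le m\}\cup\{(t_0,u_m)\}.
$$
Read the indices of the agents $u_j$ modulo $m+1$. In $\mathcal G_m+F_\pi$, the agent $u_{\pi(j)}$ reaches both $u_j$ and $u_{j-1}$ within four steps. We call this a *jump to $j$*.

**Proposition 4.** *$F_\pi$ is a minimum augmentation of $\mathcal G_m$. A protocol tailored to $\mathcal G_m$ outputs it with overhead $|J|$, where $J=\{j\ge1:\pi(j)\ge j\}$.*

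*Proof.* Consider the digraph on $\{0,\dots,m\}$ with arcs from $\pi(j)$ to $j$ and to $j-1$. It is weakly connected and has all in- and out-degrees equal to two, so it is strongly connected. Every agent of $\mathcal G_m+F_\pi$ lies on a path that realizes one of these arcs. Since $|F_\pi|=2m+2$, the first claim follows.

The protocol first uses the links $(h,s_j)$ for $j\in J$, which are not part of the output. Then, for $j=0,1,\dots,m$ in turn, it adds $(t_j,c_j)$ if $j\ge1$, followed by $(u_j,s_{\pi^{-1}(j)})$. Finally, it adds $(t_0,u_m)$.

We claim that, when a link is added, $h$ reaches its tail and its head reaches $h$. Suppose that $u_0,\dots,u_{j-1}$ reach $h$ and are reached by it. Then $c_j$ reaches $h$ through $u_{j-1}$. Also, $h$ reaches $t_j$, because either $j\in J$ or $\pi(j)<j$. Once $(t_j,c_j)$ is added, $h$ reaches $u_j$, and the next link makes $u_j$ reach $h$. At the end, $h$ reaches $t_0$ through $u_{\pi(0)}$, and $u_m$ reaches $h$. This proves the claim.

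The hub can therefore direct the process. It recognizes itself, and learns $m$, from its in-degree. All agents forward the edges and instructions that they hear. For each link in turn, the hub waits until it has heard the ID of the head, and then sends that ID to the tail by flooding. ∎

For an integer $K\ge2$, define words by
$$
\omega_0=0^K,\qquad \omega_\ell=(\omega_{\ell-1}\,\ell)^K .
$$
The word $\omega_\ell$ has length at least $K^{\ell+1}$, contains the letter $\ell$ exactly $K$ times, and ends with that letter. Inside a word of higher index, each copy of $\omega_\ell$ is immediately followed by $\ell+1$. So the subsequence formed by the letters $\ell$ and $\ell+1$ consists of repetitions of $\ell^K(\ell+1)$.

**Theorem 2.** *For every $L\ge0$, a protocol tailored to $\mathcal G_m$ outputs, with overhead $L$, a minimum augmentation of diameter at most $8(L+1)\lceil m^{1/(L+1)}\rceil+7$.*

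*Proof.* Put $K=\lceil m^{1/b}\rceil$, with $b=L+1$. Label the positions $1,\dots,m$ by the first $m$ letters of $\omega_{b-1}$. Let $\lambda\le L$ be the largest letter used. It occurs at most $K$ times, and we give it to position $0$ as well.

Let $\pi(j)$ be the previous position with the same letter as $j$, in cyclic order. Then $\pi(j)\ge j$ holds only at the first position of each letter, and one of those positions is $0$. Hence $|J|=\lambda\le L$.

Let $\delta_\ell$ be the largest distance from $h$ to $u_j$ or $u_{j-1}$, over the positions $j$ with letter $\ell$. At most $K+1$ jumps from $u_0$ visit all positions with letter $\lambda$. So $\delta_\lambda\le8K$.

Now let $j$ have letter $\ell<\lambda$. Going backwards cyclically from $j$, let $i$ be the first nonzero position with letter $\ell+1$. Position $i-1$ has letter $\ell$. The cyclic interval from $i$ to $j$ contains at most $2K$ occurrences of $\ell$. So at most $2K$ jumps from $u_{i-1}$ end with a jump to $j$, and $\delta_\ell\le\delta_{\ell+1}+8K$.

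Thus $h$ reaches every $u_j$ within $8Kb$ steps, and every agent within three more. Every agent reaches $h$ within four steps. ∎

The next proof combines a standard variance inequality [11], the path method [12], and a doubling walk of the type studied in [13].

**Theorem 3.** *For $0\le L\le m$, a protocol tailored to $\mathcal G_m$ outputs, with overhead $L$, a minimum augmentation whose averaging time is $O\big(\frac{m}{L+1}\log^4m\big)$. One fixed weight matrix achieves this time.*

*Proof.* **Weights.** For any $\pi$, define a circulation $f$ on $\mathcal G_m+F_\pi$ as follows. For each $j$, send one unit from $u_{\pi(j)}$ to $s_j$. If $j\ge1$, send it on through $t_j$ to $c_j$, and split it equally between $u_j$ and $u_{j-1}$. If $j=0$, send half to $u_0$ and half through $t_0$ to $u_m$.

Let $f'$ be the average of $m+1$ unit circulations, where the $j$th follows a simple cycle containing the edge $(s_j,h)$. Put $W_{yx}=(f+f')(x,y)/4$ for $x\neq y$, and complete the diagonal so that rows sum to one. Then $W$ is doubly stochastic, with diagonal entries at least $1/2$.

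Let $Q(z)=\sum_{x\ne y}W_{yx}(z_x-z_y)^2$. For each row $y$, the variance identity gives
$$
(Wz)_y^2\le\sum_xW_{yx}z_x^2-W_{yy}\sum_xW_{yx}(z_x-z_y)^2 .
$$
Summing over $y$ yields $\|Wz\|^2\le\|z\|^2-Q(z)/2$. Therefore the averaging time is $O(\Lambda\log m)$, provided that for every $z$ there is a number $a$ with
$$
\sum_x(z_x-a)^2\le\Lambda\,Q(z).\tag{1}
$$

Write $y_j=z_{u_j}$, and put
$$
Q'=\sum_j\big[(y_j-y_{\pi(j)})^2+(y_j-y_{j-1})^2\big].
$$
Edges carrying $f$ have weight at least $1/8$. Each term of $Q'$ is spanned by at most four such edges, ignoring direction, and each edge is used at most twice. Hence $Q'=O(Q)$. The same edges join every agent to a nearby $u_j$, and to a nearby $s_j$, with bounded reuse. So it suffices to prove (1) with the sum restricted to the agents $u_j$, or to the agents $s_j$.

**Small $L$.** Put $r=\lceil\log(m+1)\rceil$, and suppose that $L<2r$. Take $\pi(j)=j-1$ cyclically, for which $J=\emptyset$. Each edge $(s_j,h)$ has weight at least $1/(4(m+1))$. So (1) holds with $a=z_h$ and $\Lambda=O(m)$, which is enough.

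**Large $L$.** Suppose that $L\ge2r$. Let $q$ be the largest odd integer not exceeding $L+1-r$, so that $q\ge L/2$. Split $0,\dots,m$ into $q$ consecutive blocks of nearly equal sizes, with last positions $p_0,\dots,p_{q-1}$. With $K=2$, label each block by a suffix of the word $\omega_{r-1}\,r$.

For letters below $r$, let $\pi$ give the previous occurrence cyclically, as before. For the letter $r$, put $\pi(p_{2i})=p_i$, with block indices modulo $q$. Then $|J|\le r+q-1\le L$.

Let $Q_i$ consist of the terms of $Q'$ with both positions in block $i$, together with the term $(y_j-y_{j-1})^2$ for the first position $j$ of that block. When $q>1$ we have $\sum_iQ_i\le Q'$, and when $q=1$ we take $Q_0=Q'$.

From a position with letter $\ell<r$, at most two terms of $Q_i$ lead to a position with letter $\ell+1$. Indeed, move to the last letter of the current copy of $\omega_\ell$, and then to the next position. Put $w_i=y_{p_i}$. For every $j$ in block $i$, the Cauchy–Schwarz inequality gives
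$$
(y_j-w_i)^2\le2rQ_i,\qquad (w_{i-1}-w_i)^2\le(2r+1)Q_i.\tag{2}
$$
Also, $\sum_i(w_i-w_{2i})^2\le Q'$.

Choose $i_0$ uniformly modulo $q$, and put $i_{k+1}=2i_k-\varepsilon_k$ with independent fair bits $\varepsilon_k$. Every $i_k$ is uniform, because $q$ is odd. Hence
$$
\mathbb E(w_{i_{k+1}}-w_{i_k})^2=O(rQ'/q).
$$
Let $\kappa=\lceil\log q\rceil\le r$. Given $i_0$, the index $i_\kappa$ is the residue of an integer chosen uniformly among $2^\kappa\in[q,2q)$ consecutive integers. So it takes each value with probability at least $1/(2q)$. With $\bar w$ the mean of the $w_i$, we obtain
$$
\frac1q\sum_i(w_i-\bar w)^2=\frac1{2q^2}\sum_{i,i'}(w_i-w_{i'})^2\le\mathbb E(w_{i_\kappa}-w_{i_0})^2=O(r^3Q'/q).
$$
Blocks have size $O(m/q)$. Together with (2), this gives $\sum_j(y_j-\bar w)^2=O(r^3(m/q)Q')$. Thus (1) holds with $\Lambda=O(r^3m/L)$. ∎

**Corollary 1.** *The best diameter of a minimum augmentation of $\mathcal G_m$ is $\Theta(\log n)$, and the best averaging time is $O(\log^4n)$. If the edges of a minimum augmentation can be added so that each closes a cycle, then its diameter and averaging time are both $\Omega(n)$. This applies to every execution of the protocol of [4] that returns a minimum augmentation of $\mathcal G_m$.*

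*Proof.* Use Theorem 2 with $L+1=\lceil\log m\rceil$, and Theorem 3 with $L=m$. A minimum augmentation adds exactly one edge out of each target. It therefore leaves all out-degrees at most two, so its diameter is $\Omega(\log n)$.

Edges that close cycles form an admissible sequence on their own, whatever other messages were sent. So the proof of Theorem 1 applies with $L=0$. In [4], a target proposes only to sources that reach it, and every added edge comes from such a proposal. ∎

*Remark.* We do not assume that the protocol of [4] always returns a minimum augmentation, because Proposition 2 of [4] fails as stated. Take the edges $(1,4),(1,5),(2,4),(2,5),(1,6),(3,6)$. The set $\{(4,1),(5,2)\}$ is tight in the sense of [4], but adding it lowers $\gamma$ only from $3$ to $2$.

### C. Arbitrary digraphs with known topology

A leader that has collected the topology need not restrict itself to closing cycles. Let $d$ be the largest finite distance in $\mathcal G$, and let $D^\ast$ be the least diameter of $\mathcal G+F$ over all minimum augmentations $F$. The construction below refines that of [1], which threads matched sources and targets on a single cycle.

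**Theorem 4.** *Given a weakly connected digraph $\mathcal G$ that is not strongly connected, one can compute in polynomial time a minimum augmentation of diameter $O(d(D^\ast+\log\gamma))$.*

*Proof.* By reversing all edges if necessary, assume that $\beta\ge\alpha$. Represent each source and each target by one of its agents.

**Stars.** While some source reaches at least two targets that are not yet leaves, make it the center of an *out-star* with those targets as leaves. The *gain* of a star is its number of leaves minus one. If the total gain is $g^+$, then there are at most $2g^+$ leaves. Hence any $j$ sources together reach at most $j+2g^+$ targets.

Construct *in-stars* symmetrically, with total gain $g^-$. Any $j$ targets are together reached by at most $j+2g^-$ sources. Put $\mu=\min\{g^+,\,g^-+\beta-\alpha\}$.

**A lower bound on $D^\ast$.** A minimum augmentation has exactly one link out of each target. It has one link into each source, and $\beta-\alpha$ further links. Fix one that attains $D^\ast$, and fix an agent $x$.

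Let $a_i$ count the targets that $x$ reaches using at most $i$ links. A target counted by $a_{i+1}$ is reached in $\mathcal G$ from $x$ or from the head of one of $a_i$ links. Each of these agents is reached by some source. So $a_{i+1}\le a_i+1+2g^+$, and $a_0\le1+2g^+$.

Similarly, let $a'_i$ count the sources that reach $x$ using at most $i$ links. At most $a'_i+\beta-\alpha$ links have a head that reaches $x$ using at most $i$ links. So $a'_{i+1}\le a'_i+\beta-\alpha+1+2g^-$, and $a'_0\le1+2g^-$.

Both counts are at least $\alpha$ when $i=D^\ast$. Therefore
$$
\alpha\le(D^\ast+1)(2\mu+1).\tag{3}
$$

**Selecting stars.** Put $k=\lfloor\mu/4\rfloor$. Deleting a leaf, and discarding a star when one leaf remains, lowers the total gain by one. If $\beta-\alpha\ge k$, trim the out-stars to gain $k$ and use no in-stars.

Otherwise $g^+\ge2k$ and $g^-\ge3k$, and we proceed in three steps:

1. Trim the out-stars to gain $2k$, which leaves at most $2k$ centers.
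2. Delete these centers from the in-stars, and trim the in-stars to gain $k$.
3. Delete the at most $k$ in-star centers from the out-stars, and trim the out-stars to gain $k$.

The selected stars are now pairwise disjoint. Take a maximal matching between the unused sources and unused targets, where a source may be matched to any target that it reaches.

**The core.** If $k=0$, link the matched couples into one cycle. Suppose that $k\ge1$. Arrange the out-stars in a tree, breadth first, by linking an unlinked leaf to each new center. The tree has depth $O(\log(k+1))$ and $k+1$ unlinked leaves. Arrange the in-stars symmetrically, if there are any.

Link the matched couples into $k+1$ chains, possibly empty, each with at most $\lceil\alpha/(k+1)\rceil$ couples. Start one chain at each unlinked leaf of the out-tree. If there is an in-tree, end the chains at its $k+1$ unlinked leaves, and link its root to the root of the out-tree. Otherwise, end all chains at the root of the out-tree.

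Call the sources and targets used so far the *core*. They all reach one another within
$$
O\big(d\,(1+\alpha/(k+1)+\log(k+1))\big)
$$
steps. By (3), $\alpha/(k+1)\le8(D^\ast+1)$.

**The rest.** Every core target has one outgoing link. Every core source has one incoming link, except that the root has $k$ more when there is no in-tree. So at least as many targets as sources remain. Give each remaining target one link, in such a way that every remaining source receives one. Send any spare links to a core source. There are now exactly $\beta$ links.

By maximality of the matching, each remaining source reaches a core target, and each remaining target is reached by a core source. Hence every agent is within $O(d)$ steps of the core in both directions. ∎

The term $D^\ast$ cannot be dropped, even when $d=1$. For the subgraph of $\mathcal G_m$ formed by the hub and the pairs, $g^+=1$, and (3) shows that every minimum augmentation has linear diameter.

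## IV. Illustrative Examples

### A. One further link

Take $m=8$. With $L=0$, the construction of Theorem 2 gives $\pi(j)=j-1$. The hub reaches $u_j$ in $4j$ steps, and it reaches the farthest agent, $t_0$, in $34$ steps.

With $L=1$, we have $K=3$, and the construction is as follows.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| letter | 1 | 0 | 0 | 0 | 1 | 0 | 0 | 0 | 1 |
| $\pi(j)$ | 8 | 7 | 1 | 2 | 0 | 3 | 5 | 6 | 4 |
| distance from $h$ to $u_j$ | 0 | 12 | 16 | 4 | 4 | 8 | 12 | 8 | 8 |

The only link outside the output is $(h,s_1)$. It lets the protocol explore positions $1,2,3$ while the hub's added edge is kept for the jump to $4$. The farthest agent is now $c_3$, at distance $19$. Both augmentations have $18$ edges.

### B. A large network

Take $m=10^6$. By Proposition 3, every minimum augmentation built by closing cycles has diameter above $166{,}000$. By Theorem 2, overheads $1$, $2$, $5$ and $19$ give minimum augmentations of diameter at most $16{,}007$, $2{,}407$, $487$ and $327$, respectively. With overhead $19$, averaging still needs more than $7{,}000$ steps under every choice of doubly stochastic weights, by Theorem 1.

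## V. Conclusions

When IDs must be learned before they are used, a protocol may have to spend its edges on exploring the network, which leaves no freedom to make it fast. On the trees $\mathcal G_m$, a minimum augmentation built by closing cycles has linear diameter, whereas the optimum is logarithmic. We determined how further long-range links reduce this loss on these trees, up to a constant factor for the diameter and a polylogarithmic factor for averaging.

Two questions remain open. The first is whether a single protocol with polylogarithmic overhead, given the number of agents, can approach the guarantee of Theorem 4 on every digraph. The second is whether the factor $d$ in that theorem can be reduced.
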